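\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\Uset}{\mathbb{U}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A single recurrence for the recoverable robust shortest path problem with interval costs in DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the recoverable robust shortest path problem in which the second-stage arc costs vary independently in intervals and at most $k\geq 1$ new arcs may be used in the recovery. Jackiewicz, Kasperski and Zieli\'nski showed that it can be solved in $O(|V|^2|A|k^2)$ time in an acyclic multidigraph $G=(V,A)$. We give a short, self-contained proof of their theorem, based on one recurrence. The proof lowers the bound to $O(|V||A|k)$ and also covers the arc exclusion and arc symmetric difference neighborhoods.
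\end{abstract}

\section{Introduction}

An instance of the \emph{shortest path problem} (\textsc{SP}) is a \emph{multidigraph} $G=(V,A)$ with arc costs and two distinct nodes $s,t\in V$. The task is to find a cheapest member of the set~$\Phi$ of simple $s$-$t$ paths, which we assume to be nonempty. We write $e=(u,w)$ when the arc~$e$ leads from~$u$ to~$w$. Parallel arcs are different elements of~$A$, and a path is identified with its set of arcs.

The \emph{recoverable robust} counterpart of \textsc{SP} (\textsc{Rob Rec SP}) has two stages. First, a path $X\in\Phi$ is bought at known \emph{first-stage costs}~$C_e$, $e\in A$. Next, a \emph{scenario} $S=(c^S_e)_{e\in A}$ of second-stage costs is revealed. It belongs to the set $\Uset=\prod_{e\in A}[\hat{c}_e,\hat{c}_e+\Delta_e]$, where $\Delta_e\geq 0$. We then pay, under~$S$, for a path~$Y$ of our choice from the \emph{arc inclusion neighborhood}
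\[
\Phi(X,k)=\{Y\in\Phi\,:\,|Y\setminus X|\leq k\},
\]
where the integer $k\geq 0$ is the \emph{recovery parameter}. Minimizing the worst-case total payment gives the problem
\begin{equation}
\textsc{Rob Rec SP}:\;\min_{X\in\Phi}\left(\sum_{e\in X}C_e+\max_{S\in\Uset}\min_{Y\in\Phi(X,k)}\sum_{e\in Y}c^S_e\right).
\label{rrsp}
\end{equation}
The value $k=0$ forces $Y=X$ and leads back to \textsc{SP}, so we take $k\geq 1$. As usual, adding or comparing two costs takes one unit of time.

\section{Recoverable (robust) shortest path problem in DAGs}

The inner minimum in~(\ref{rrsp}) is nondecreasing in every~$c^S_e$. Hence, as B\"using~\cite{B12} observed, the upper bounds $\overline{c}_e=\hat{c}_e+\Delta_e$ form a worst scenario for every~$X$, and it suffices to solve the \emph{recoverable shortest path problem}
\begin{equation}
\textsc{Rec SP}:\;\min_{X\in\Phi,\,Y\in\Phi(X,k)}\left(\sum_{e\in X}C_e+\sum_{e\in Y}\overline{c}_e\right).
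\label{rsp}
\end{equation}

When cycles are allowed, this problem is strongly NP-hard~\cite{B12}. The main result of Jackiewicz, Kasperski and Zieli\'nski~\cite[Theorem~2]{JKZ23} is that $O(|V|^2|A|k^2)$ time suffices in every acyclic multidigraph. Their proof solves shortest path and constrained shortest path problems between all pairs of nodes. It encodes the answers in an auxiliary multidigraph with $k+1$ types of arcs, and solves one more constrained shortest path problem there. Checking that this reduction is exact requires cutting a pair of paths into shared arcs and detours with common endpoints. The extended version~\cite{JKZ24} retains the approach and the bound. Both papers also give specialized algorithms for layered and arc series-parallel multidigraphs, running in $O(|A||V|+|V|^2k)$ and $O(|A|k^2)$ time, respectively. On those subclasses they can be faster than the algorithm below, and we do not revisit them.

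In this section we prove the result for general acyclic multidigraphs by letting $X$ and~$Y$ start at different nodes. It is then enough to look at their first arcs, and no decomposition into detours, precomputed paths or constrained shortest path algorithm is needed.

Dynamic programming over pairs or tuples of nodes of a DAG is a classical tool for disjoint paths, due to Perl and Shiloach~\cite{PS78} and Fortune, Hopcroft and Wyllie~\cite{FHW80}. See also~\cite{LMS92} for disjoint paths with different cost functions, and~\cite{KMMV25} for a construction in which several paths cross a shared arc in one move. Counting new arcs along~$Y$ comes from the incremental problem, in which $X$ is fixed~\cite{SAO09}, and the shape of our recurrence is that of the edit distance recurrence~\cite{WF74}. Our contribution is to apply these ideas to \textsc{Rec SP}. Here the two paths need no synchronization rule: an algorithm for disjoint paths must detect every overlap, whereas for us a missed overlap only overestimates $|Y\setminus X|$, which cannot make an infeasible pair look feasible.

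\subsection{General acyclic multidigraph}

\begin{theorem}
For every $k\geq 1$, an optimal solution to \textsc{Rec SP} with~$\Phi(X,k)$ in an acyclic multidigraph $G=(V,A)$ with arbitrary real arc costs can be found in $O(|V||A|k)$ time.
\label{tmain}
\end{theorem}
\begin{proof}
For $u,v\in V$ and an integer~$l$, let $F(u,v,l)$ be the minimum of $\sum_{e\in X}C_e+\sum_{e\in Y}\overline{c}_e$ over all $u$-$t$ paths~$X$ and $v$-$t$ paths~$Y$ with $|Y\setminus X|\leq l$, where $\min\emptyset=+\infty$. The optimal value of~(\ref{rsp}) is $F(s,s,k)$. We have $F(u,v,l)=+\infty$ for $l<0$. The only $t$-$t$ path is the empty one, so $F(t,t,l)=0$ for $l\geq 0$. We claim that in all other cases
\begin{equation}
F(u,v,l)=\min\left\{
\begin{array}{llr}
C_e+F(w,v,l) & \text{for } e=(u,w)\in A, & \text{(a)}\\[2pt]
\overline{c}_e+F(u,w,l-1) & \text{for } e=(v,w)\in A, & \text{(b)}\\[2pt]
C_e+\overline{c}_e+F(w,w,l) & \text{for } e=(u,w)\in A, \text{ if } u=v. & \text{(c)}
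\end{array}
\right.
\label{rec}
\end{equation}

To prove ``$\leq$'', take a finite term on the right and a pair $(X,Y)$ attaining the value of~$F$ in it. Prepend~$e$ to~$X$ in case~(a), to~$Y$ in case~(b), and to both in case~(c). As $G$ is acyclic, we get simple paths from $u$ and~$v$ to~$t$, and their total cost equals the term. The number $|Y\setminus X|$ grows by at most one in case~(b) and does not grow in the other cases, so it is now at most~$l$.

To prove ``$\geq$'', we may assume that $F(u,v,l)$ is finite and attained by $(X,Y)$.
\begin{itemize}
\item[(a)] If $X$ starts with an arc $e\notin Y$, delete $e$ from~$X$. This leaves $Y\setminus X$ unchanged.
\item[(b)] Otherwise, if $Y$ starts with an arc $e\notin X$, delete $e$ from~$Y$. This lowers $|Y\setminus X|$ by one.
\item[(c)] Otherwise, since $(u,v)\neq(t,t)$, both paths are nonempty and each contains the first arc of the other. Thus $u$ and~$v$ are reachable from each other, and acyclicity gives $u=v$. A path leaves~$u$ only once, so $X$ and~$Y$ start with the same arc~$e$. Delete it from both. This leaves $Y\setminus X$ unchanged.
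\end{itemize}
In each case the shortened pair is feasible for the value of~$F$ in the corresponding term of~(\ref{rec}). That term is therefore at most the cost of $(X,Y)$, which proves~(\ref{rec}).

It remains to evaluate the recurrence. Discard isolated nodes, so that $|V|\leq 2|A|$, and number the nodes so that every arc leads to a larger number. Every pair of nodes on the right of~(\ref{rec}) is lexicographically larger than $(u,v)$. We can thus process the pairs in decreasing lexicographic order, each for $l=0,\dots,k$. For each~$l$ there are $|V|^2$ entries, with at most $2|V||A|+|A|$ terms in total, so the running time is $O(|V||A|k)$. Following minimizing terms from $(s,s,k)$ until both nodes equal~$t$ lists the arcs of an optimal pair of paths.
\end{proof}

\subsection{Acyclic multidigraph with other neighborhoods}

In~\cite{JKZ24}, the constraint $|Y\setminus X|\leq k$ is also replaced by $|X\setminus Y|\leq k$ (the \emph{arc exclusion neighborhood}) and by $|X\setminus Y|+|Y\setminus X|\leq k$ (the \emph{arc symmetric difference neighborhood}). The bounds obtained there for acyclic multidigraphs are $O(|V|^2|A|k^2)$ and $O(|V|^2|A|k^3)$, respectively. In our proof only the update of~$l$ changes.

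\begin{theorem}
For every $k\geq 1$, an optimal solution to \textsc{Rec SP} with the arc exclusion or the arc symmetric difference neighborhood in an acyclic multidigraph $G=(V,A)$ with arbitrary real arc costs can be found in $O(|V||A|k)$ time.
\end{theorem}
\begin{proof}
Let $d(X,Y)=|X\setminus Y|+\beta|Y\setminus X|$, where $\beta=0$ for the first neighborhood and $\beta=1$ for the second. Define $F$ using the constraint $d(X,Y)\leq l$. On the right of~(\ref{rec}), take $l-1$, $l-\beta$ and~$l$ as the third arguments in (a), (b) and~(c), respectively. Prepending an arc to~$X$, to~$Y$ or to both raises~$d$ by at most $1$, $\beta$ or~$0$, respectively. The deletions (a), (b) and~(c) lower~$d$ by exactly $1$, $\beta$ and~$0$. Hence both inequalities follow as in the proof of Theorem~\ref{tmain}. The boundary values, the order of evaluation and the number of terms are unchanged.
\end{proof}

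\end{document}
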